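# NEURAL NET APPROXIMATION WITH SHARP DEPENDENCE ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Functions of bounded variation with respect to a class of sets are approximated by linear combinations of $T$ indicators. Over classes of dual Vapnik-Chervonenkis dimension $D$, the worst $L_p$ error per unit of variation is shown to have order $\min\{1,\sqrt{\min(p,D)}\,T^{-1/2-1/(2D)}\}$. The upper and lower bounds agree within absolute constants for all $T$, all $D$ and all $1\le p\le\infty$, and the lower bounds allow arbitrary coefficients. Networks of step functions in $d$ variables are shown to have this same worst error, with $D=d$, in a range of $T$ that extends beyond every power of $d$. For normally distributed inputs a smaller $L_2$ error is possible, and its exact order is found for $T\le 2^d$.

## INTRODUCTION

Barron [1] proved that a function of variation $V$ with respect to a class of sets has a $T$ term approximation with $L_2$ error at most $V/T^{1/2}$. If the dual class has V-C dimension $D$, there is also one with uniform error at most $\gamma_DV/T^{1/2}$. He obtained $\gamma_D\le 60D$ and left the refinement of this constant open. For half-spaces the approximations are neural nets with one hidden layer, and the constant determines how the number of nodes grows with the number of inputs.

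Later work improved the bounds in two ways. Random sampling, analysed with Haussler's packing bound [2], gives uniform error of order $(D/T)^{1/2}$ (see also [3]), and it gives $L_p$ error of order $(p/T)^{1/2}$ [4]. In fixed dimension the exponent can be improved as well. For half-spaces, Makovoz [5] obtained the rate $T^{-1/2-1/(2d)}$ in $L_2$. Ma, Siegel and Xu [6] obtained it in the uniform norm from Matoušek's discrepancy theorem [7], which also covers general V-C classes. This exponent is optimal [8, 9].

The constants in the fixed-dimension results depend on the dimension in an unspecified way. Moreover, the lower bounds are proved in $L_2$, where no factor growing with the dimension can appear. These results therefore leave the joint dependence on $D$ and $T$ undetermined. The same division occurs for a related quantity in boosting, whose order is known up to absolute constants when the dimension is at least logarithmic in the reciprocal of the accuracy [10].

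In this paper the joint dependence is determined. Put

$$\rho(p,D,T)=\min\Big\{1,\ \sqrt{\min(p,D)}\;T^{-\frac12-\frac1{2D}}\Big\}.\tag{1}$$

Theorem 1 gives one approximation whose error is at most an absolute constant times $V\rho$ in every $L_p$ norm. Theorem 2 shows that this is best possible for every $p$, $D$ and $T$. For $V=1$ and $\epsilon$ below an absolute constant, the number of terms needed for accuracy $\epsilon$ thus has order

$$\min(p,D)\,\epsilon^{-2D/(D+1)}.$$

Theorem 3 carries the lower bound over to half-spaces. In particular, for large $d$ and polynomially small $\epsilon$, order $d/\epsilon^2$ nodes are necessary as well as sufficient for uniform accuracy $\epsilon$. Theorem 4 improves the $L_2$ bound by an unbounded factor when the inputs are normal, and gives a matching lower bound for every activation function.

The upper bound in Theorem 1 follows the partial coloring method of [7], in the reweighting form used by Siegel [9], who remarks that his constants could be tracked. What is added here is the dependence on $D$ and $p$. The main new work is in the lower bounds. Borrowed ideas are credited where they are used.

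## STATEMENT OF THE BOUNDS

Let $\mathcal S$ be a class of measurable subsets of a set $B$. As in [1], the variation $V_f$ is the infimum of the numbers $V$ for which $f$ is a uniform limit on $B$ of finite sums $\sum c_j1_{S_j}$ with $S_j\in\mathcal S$ and $\sum|c_j|\le V$. A $T$ term approximation is a sum of at most $T$ such terms with arbitrary real coefficients.

The dual dimension of $\mathcal S$ is the largest $k$ for which there are sets $S_1,\dots,S_k$ such that $(1_{S_j}(x))_{j\le k}$ takes all $2^k$ values on $B$. (The convention in [1] counts one more.) For half-spaces in $R^d$ it is at most $d$.

For finite $p$, the norm $\|\cdot\|_p$ refers to a probability measure $\mu$ on $B$, and $\|\cdot\|_\infty$ is the supremum on $B$. The $\ell_p$ norm of a vector is written $|\cdot|_p$. The letters $C$ and $c$ in estimates denote positive absolute constants, which may change from line to line. Logarithms are natural.

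The upper bound comes from repeatedly deleting some terms of a sum and doubling others. The following lemma selects them.

**Lemma 1.** There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, let $S_1,\dots,S_n$ belong to a class of dual dimension at most $D$, where $D\ge1$, and let $|a_j|\le1$. For each $\mu$ there is $\chi\in\{-1,0,1\}^n$, with at least $n/8$ entries equal to $-1$, such that $\big|\sum\chi_j|a_j|\big|\le4$ and

$$\Big\|\sum_j\chi_ja_j1_{S_j}\Big\|_p\le C\sqrt{\min(p,D)}\;n^{\frac12-\frac1{2D}}\qquad\text{for all }1\le p\le\infty.\tag{2}$$

To prove this, let $W$ be the finite set of vectors $w_x=(a_j1_{S_j}(x))_{j\le n}$. Haussler's bound [2] states that a subset of $\{0,1\}^n$ of V-C dimension at most $D$, with mutual Hamming distances at least $\delta n$, has at most $e(D+1)(2e/\delta)^D\le(30/\delta)^D$ elements. Hence for each $k\ge1$ there is $W_k\subset W$, of size at most $(30\cdot4^k)^D$, that comes within Euclidean distance $2^{-k}\sqrt n$ of every point of $W$. For large $k$ it equals $W$. Put $W_0=\{0\}$.

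Call the difference between a point of $W_k$ and a chosen nearest point of $W_{k-1}$ a link of level $k$. Its length is at most $r_k=2^{1-k}\sqrt n$, and each $w_x$ is a finite sum of links, one from each level.

Assume $n\ge100$. Let $m\ge0$ be the least integer with $(30\cdot4^{m+1})^D>n/100$, and put

$$\sigma=2^{-m}\sqrt n\le Cn^{\frac12-\frac1{2D}}.$$

For $0\le j<m$ there are at most $4^{-j}n/100$ links of level $m-j$. For $j\ge1$ there are at most $120^{jD}n/100$ links of level $m+j$. Let $z_x$ be the sum of the links of $w_x$ above level $m$, so that $|z_x|_2\le2\sigma$.

Put $t_{m-j}=4^{-j}$ for $0\le j<m$ and $t_{m+j}=4\sqrt{jD}$ for $j\ge1$. Let $G$ be the symmetric convex set of $\zeta\in R^n$ such that $|\zeta\cdot u|\le t_kr_k$ for every link $u$ of every level $k$, and

$$\Big|\sum_j\zeta_j|a_j|\Big|\le1,\qquad \int\exp\Big(\frac{(\zeta\cdot z_x)^2}{16\sigma^2}\Big)\mu(dx)\le3 .\tag{3}$$

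For $\zeta\in G$, summation over the levels gives $|\zeta\cdot(w_x-z_x)|\le4\sigma$ and $|\zeta\cdot z_x|\le16\sqrt D\,\sigma$. The last condition in (3) gives $\|\zeta\cdot z_x\|_p\le C\sqrt p\,\sigma$. It therefore suffices to find $\chi\in4G$ with enough entries equal to $-1$.

Let $\gamma$ be standard normal measure on $R^n$. The integral in (3) has expectation at most $\sqrt2$, so that condition holds with probability at least $1/2$. The first condition in (3) has probability at least $1/(2\sqrt n)$. A link condition has probability at least $4^{-j-1}$ at level $m-j$, and at least $\exp(-2e^{-8jD})$ at level $m+j$.

The Khatri-Šidák inequality [11] states that $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for a symmetric convex set $A$ and a symmetric slab $A'$. Applied repeatedly, it gives

$$-\log\gamma(G)\le\log(4\sqrt n)+\frac n{100}\Big(\sum_{j\ge0}(j+1)4^{-j}\log4+2\sum_{j\ge1}(120e^{-8})^j\Big)\le\frac n{16}$$

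for $n\ge n_0$, since the expression in parentheses is less than 3.

We finish with an argument of Giannopoulos [12]. For $\varepsilon\in\{-1,1\}^n$, symmetry gives $\gamma(G+\varepsilon/4)\ge e^{-n/32}\gamma(G)$. Some point therefore belongs to at least $2^ne^{-3n/32}$ of these translates. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points, so two intersecting translates have sign vectors $\varepsilon,\varepsilon'$ that differ in at least $n/4$ places. Then $(\varepsilon-\varepsilon')/2\in4G$, and this vector or its negative proves Lemma 1.

Now let $V_f=1$ and $T\ge2n_0$. Start with a finite sum that is uniformly within $1/T$ of $f$ and has $\sum|c_j|\le1$. Suppose the current sum has $N>T$ nonzero terms and total weight $M=\sum|c_j|$. Its $\lceil N/2\rceil$ smallest coefficients have magnitude at most $2M/N$. Apply Lemma 1 to these with $a_j=Nc_j/(2M)$, and replace $c_j$ by $(1+\chi_j)c_j$.

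This step removes at least $N/16$ terms and multiplies the total weight by at most $1+8/N$. In every $L_p$ norm it changes the function by at most

$$CM\sqrt{\min(p,D)}\;N^{-\frac12-\frac1{2D}}.$$

Repeat until at most $T$ terms remain. The successive values of $N$ exceed $T$ and decrease geometrically. Hence $M\le e^{128/T}$ throughout, and the changes add up to at most $C\sqrt{\min(p,D)}\,T^{-1/2-1/(2D)}$. Dividing the final sum by $\max(M,1)$ costs at most $C/T$ more, and ensures that the error is at most 2. For $T<2n_0$ the zero function suffices, since $\rho\ge1/T$. This proves the following theorem.

**Theorem 1 (Upper bound in every norm).** Let $\mathcal S$ have dual dimension at most $D$, where $D\ge1$. For each $f$ of bounded variation, each $\mu$ and each $T\ge1$, there is a $T$ term approximation $f_T$, with $\sum|c_j|\le V_f$, such that

$$\|f-f_T\|_p\le C\,V_f\,\rho(p,D,T)\qquad\text{for all }1\le p\le\infty.\tag{4}$$

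For half-spaces, Theorem 2 of [1] bounds the variation of $f-f(0)$ by twice the spectral norm of $f$, so (4) applies to functions of finite spectral norm as well.

The next two theorems use a counting lemma. It says that a small family of low-dimensional subspaces cannot come close to most vertices of a rotated cube.

**Lemma 2.** There is an absolute constant $0<\alpha\le1/32$ with the following property. Let $U$ be an orthogonal matrix of order $N\ge2$, and let $\Lambda$ be a linear map from $R^N$ to a normed space $X$ with

$$\tfrac12|U\xi|_1\le\|\Lambda\xi\|\le|U\xi|_1\qquad(\xi\in R^N).\tag{5}$$

Let at most $e^{\alpha N}$ subspaces of $X$ be given, each of dimension at most $\alpha N$. Then for more than half of the $\xi\in\{-1,1\}^N$, the distance from $\Lambda\xi$ to each of the subspaces exceeds $\alpha N$.

For the proof, we count the sign vectors that fail for one subspace. Since $\|\Lambda\xi\|\le N$, their approximants lie in the ball of radius $2N$ of that subspace. This ball is covered by at most $(5/\alpha)^{\alpha N}$ balls of radius $\alpha N$. Fix one of these, and fix a sign vector $\xi'$ whose approximant lies in it. For any other such $\xi$, the vector $u=U(\xi-\xi')$ satisfies $|u|_1\le8\alpha N$ and $|u|_2\le2\sqrt N$.

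At most $8\alpha N$ entries of $u$ exceed 1 in magnitude, and the squares of the other entries sum to at most $8\alpha N$. Let $h$ denote the binary entropy function. The vectors of length at most $2\sqrt N$ with at most $8\alpha N$ nonzero entries are covered by at most $e^{Nh(8\alpha)}(5/\sqrt\alpha)^{8\alpha N}$ Euclidean balls of radius $\sqrt{\alpha N}$. Each $u$ is within $4\sqrt{\alpha N}$ of one of their centers. Two sign vectors with the same center therefore differ in at most $16\alpha N$ places.

Over all the subspaces, the number of failures is thus at most

$$\exp\Big(N\big[\alpha+\alpha\log(5/\alpha)+h(8\alpha)+8\alpha\log(5/\sqrt\alpha)+h(16\alpha)\big]\Big).$$

The bracket tends to zero with $\alpha$. For small $\alpha$ the count is less than $2^{N/2}\le2^{N-1}$, which proves Lemma 2.

**Theorem 2 (Matching lower bound).** For all $D\ge1$, $T\ge1$ and $1\le p\le\infty$, there are a finite set $B$, a class $\mathcal S$ of dual dimension at most $D$, and a function $f$ with $V_f\le1$, such that every $T$ term approximation $g$ satisfies

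$$\|f-g\|_p\ge c\,\rho(p,D,T)\tag{6}$$

for the uniform measure on $B$.

The sets will be hyperplanes over the integers modulo a power of two. Their small measure supplies the factor $T^{-1/(2D)}$. Translations by half the modulus change the signs of different parts of a function independently. This supplies the factor $\sqrt{\min(p,D)}$ without increasing the dual dimension.

Let $v=\min(\lfloor p\rfloor,D,T)$, and let $A$ be a large absolute constant. Let $n$ be the power of two in $[AT/v,\,2AT/v)$, and put $N=vn$. Let $m$ be the least power of two with $m^D\ge n$. Then $m<2n^{1/D}$, and $r=n/m$ is an integer dividing $m^{D-1}$. With $q=2m$, take

$$B=(Z/qZ)^D,\qquad S_{\omega,b}=\{x:\omega\cdot x\equiv b \pmod q\}.$$

These sets have dual dimension at most $D$. Indeed, suppose $D+1$ of them have a common point $x_0$. Integer representatives of their vectors $\omega_j$ satisfy a relation $\sum\lambda_j\omega_j=0$ with relatively prime integers $\lambda_j$. Some $\lambda_k$ is odd, and hence invertible modulo $q$. If $\omega_j\cdot(x-x_0)\equiv0$ for all $j\ne k$, it follows that $\omega_k\cdot(x-x_0)\equiv0$. So no point lies in all the other sets and outside the $k$th.

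For $i\le v$, the vectors whose coordinates are all even and whose $i$th coordinate is zero form a group of order $m^{D-1}$. Choose a subgroup $\Gamma_i$ of order $r$, and put $\Omega_i=e_i+\Gamma_i$, where $e_i$ is the $i$th unit vector. Let $\mathcal S$ consist of the sets $S_{\omega,b}$ with $\omega\in\bigcup_i\Omega_i$. For each $i$ there are $n$ functions

$$\psi_{\omega,b}=1_{S_{\omega,b}}-1_{S_{\omega,b+m}},\qquad\omega\in\Omega_i,\quad0\le b<m.\tag{7}$$

Each has mean square $1/m$, and they are orthogonal. For equal $\omega$ this holds because the supports are disjoint. For different $\omega$, note that the Fourier expansion of $\psi_{\omega,b}$ involves only frequencies $t\omega$ with $t$ odd. Within $\Omega_i$, the equation $t\omega=t'\omega'$ forces $t=t'$ by the $i$th coordinate, and then $\omega=\omega'$.

The values of (7) at $x$ depend only on the character that $x$ defines on the group generated by $\Omega_i$. This group has order $qr=2n$, and its characters are equally likely under uniform $x$. Translation by $me_i$ pairs these characters and negates all the values. Thus the vector of values is, up to sign, a uniformly chosen row of an $n\times n$ matrix. By the orthogonality just shown, this matrix equals $\sqrt r\,U_i$ with $U_i$ orthogonal. A combination $F_i$ of the functions (7) with coefficient vector $\xi_i$ therefore has

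$$\|F_i\|_1=|U_i\xi_i|_1/\sqrt{nm}.$$

For $z\in\{0,1\}^v$, extended by zeros, we have $F_i(x+mz)=(-1)^{z_i}F_i(x)$. At each $x$, one of these $2^v$ translations makes all the $F_i$ nonnegative. The translations preserve the measure and $v\le p$, so

$$\Big\|\sum_{i\le v}F_i\Big\|_p\ge2^{-v/p}\Big\|\sum_{i\le v}|F_i|\Big\|_p\ge\frac{|U\xi|_1}{2\sqrt{nm}},\tag{8}$$

where $U$ is block diagonal with blocks $U_i$ and $\xi=(\xi_1,\dots,\xi_v)$.

For large $A$ we have $T\le\alpha N$ and $\binom NT\le(2eA)^{N/A}\le e^{\alpha N}$. Lemma 2, with $X=\ell_1^N$ and $\Lambda=U$, gives a sign vector $\xi$ such that $|U(\xi-\eta)|_1>\alpha N$ whenever $\eta$ has at most $T$ nonzero entries. Take $f=(2N)^{-1}\sum\xi_{\omega,b}\psi_{\omega,b}$, so that $V_f\le1$.

The operator $Pg(x)=\frac12[g(x)-g(x+m(e_1+\dots+e_v))]$ is a contraction in $L_p$. It fixes $f$ and sends each indicator from $\mathcal S$ to a multiple of one function (7). For a $T$ term approximation $g$, inequality (8) now gives

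$$\|f-g\|_p\ge\|f-Pg\|_p\ge\frac{\alpha}{4\sqrt{nm}}\ge\frac{\alpha}{12A}\Big(\frac vT\Big)^{\frac12+\frac1{2D}}.$$

Either $v=T$ or $v\ge\min(p,D)/2$. In both cases (6) follows, and Theorem 2 is proved.

In that construction we could choose the sets available to the approximation. A neural net may use any half-spaces, so a different argument is needed. Put

$$\lambda(d,T)=\Big(1+\frac{\log T}{\sqrt d}\Big)\Big(1+\frac{\sqrt{\log T}\,\log\log T}{\log d}\Big).$$

**Theorem 3 (Lower bound for networks of step functions).** There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$, $3\le T\le e^{d/5}$ and $1\le p\le\infty$. Let $B\subset R^d$ have nonempty interior, and let $\mathcal S$ be the class of half-spaces. There are a probability measure $\mu$ on $B$ and a function $f$ with $V_f\le1$ such that every $T$ term network $g$, with unrestricted weights, satisfies

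$$\|f-g\|_p\ge c\,\rho(p,d,T)/\lambda(d,T).\tag{9}$$

Throughout this range $\lambda\le4\log T$. When $\log T\le(\log d/\log\log d)^2$ we have $\lambda\le6$, and then (4) and (9) agree within an absolute constant.

The proof first constructs a hard function for a finite family of simple functions, which we call gates. It then places the inputs in $R^d$ so that every half-space acts as a gate. The combination of many independent problems by binary switches is adapted from the sketching bounds of Liberty, Mitzenmacher, Thaler and Ullman [13], who credit Bun, Ullman and Vadhan. The replacement of parity by a function that agrees with it on the central range comes from Alman and Williams [14].

Put

$$r=\lfloor d/3\rfloor,\qquad v=\min(\lfloor p\rfloor,r,T),\qquad\beta=1+(\log T)^2/d,\qquad A=100/\alpha.$$

Let $n=2^m$ lie in $[A\beta T/v,\,2A\beta T/v)$, and put $N=vnr$. Then $3\le m\le C\log T$. For $d\ge d_0$ we also have $m\le\frac12\sqrt d+\frac32\log T$. Consequently

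$$m\le d/3,\qquad m^2\le5\beta d,\qquad\alpha N\ge25\beta dT.\tag{10}$$

*The parity matrix.* For $y,y'\in\{0,1\}^m$ let $H(y,y')=(-1)^{y\cdot y'}$, so that $H/\sqrt n$ is orthogonal. By Chebyshev's inequality, some interval of at most $C\sqrt m$ integers contains $y\cdot y'$ for all but a fraction $\alpha^2/64$ of the pairs. Let $\theta(t)=(-1)^t$ on this interval, and continue $\theta$ by its end values on either side. Put $\tilde H(y,y')=\theta(y\cdot y')$.

Let $s=\max(1,\lfloor\log d/\log m\rfloor-1)$, so that $s\ge\log d/(3\log m)$. Divide the sign changes of $\theta$ into $L$ runs of at most $s$ consecutive changes, where

$$L\le1+C\sqrt m/s\le C\Big(1+\frac{\sqrt{\log T}\,\log\log T}{\log d}\Big).\tag{11}$$

For each run, take a polynomial with simple roots at the corresponding half-integers. With a suitable leading coefficient, its sign has exactly the jumps of $\theta$ in that run. Hence $\theta$ is a sum of $L$ such signs and a constant of magnitude at most $L+1$.

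Let $Y(y)\in\{0,1\}^\ell$ list the multilinear monomials in $y$ of degrees 1 through $s$. Then $\ell\le m^s\le\max(m,d/m)$, so $\ell\le d/3$ and $m\ell\le5\beta d$. Each column of $\tilde H$ is a combination of functions $\operatorname{sgn}(w\cdot Y(y)+b)$, with coefficients of total magnitude at most $2L+1$. None of these affine functions vanishes at any $Y(y)$.

*The finite problem.* Let $\tau=(y,k,\sigma)$ range over $\{0,1\}^m\times\{1,\dots,r\}\times\{0,1\}^v$. Put $z(\tau)=(e_k,1-\sigma_1,\dots,1-\sigma_v)\in\{0,1\}^{r+v}$. For $J\subset\{1,\dots,r+v\}$, let $Z_J(\tau)$ be 1 if $z(\tau)$ vanishes on $J$, and 0 otherwise. A gate is a function

$$Z_J(\tau)\operatorname{sgn}(w\cdot Y(y)+b),\tag{12}$$

where the affine function is nonzero at every $Y(y)$.

By Sauer's lemma there are at most $2^d(n+1)^{\ell+1}\le2^{21\beta d}$ gates. Call a subspace admissible if it is spanned by the constant function and $T$ gates. By (10), there are at most $e^{\alpha N}$ admissible subspaces, each of dimension at most $\alpha N$.

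Define a norm on functions of $\tau$, and a linear map on $R^N$, by

$$\|F\|=n^{-1/2}\sum_{y,k}\max_\sigma|F(y,k,\sigma)|,\qquad(\Lambda\xi)(\tau)=\sum_{i\le v}\sigma_i\sum_{y'}H(y,y')\,\xi_{i,k,y'}.$$

For any numbers $t_i$, the maximum of $|\sum\sigma_it_i|$ over $\sigma$ lies between $\frac12\sum|t_i|$ and $\sum|t_i|$. So (5) holds with $U$ made of $vr$ diagonal blocks $H/\sqrt n$.

Define $\tilde\Lambda$ in the same way from $\tilde H$. The mean square entry of $H-\tilde H$ is at most $\alpha^2/16$. For random signs $\xi$, the Cauchy-Schwarz inequality gives

$$E\|\Lambda\xi-\tilde\Lambda\xi\|\le n^{-1/2}\,vrn\,(n\alpha^2/16)^{1/2}=\alpha N/4.$$

By Markov's inequality and Lemma 2, there is a sign vector $\xi$ for which $F=\tilde\Lambda\xi$ has distance at least $\alpha N/2$ from every admissible subspace. Under uniform $\tau$, the $L_p$ norm of any function is at least $2^{-v/p}\|\cdot\|/(r\sqrt n)$. Thus

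$$\|F-G\|_p\ge\alpha v\sqrt n/4\qquad\text{for all }G\text{ in an admissible subspace.}\tag{13}$$

For fixed $i$ and $y'$ we have $\sigma_i\xi_{i,k,y'}=2Z_J(\tau)-Z_{\{r+i\}}(\tau)$, where $J=\{r+i\}\cup\{k':\xi_{i,k',y'}=-1\}$. Hence $F$ is a combination of gates with coefficients of total magnitude at most $3(2L+1)vn$.

*The inputs.* After an affine change of variables, assume that $B$ contains $[-2,2]^d$. Choose $0<\delta\le1$ so small that the affine functions in the gates of $F$ keep their strict signs when $Y(y)$ is replaced by $Y(y)+u$, for all $u\in[-\delta,\delta]^\ell$. Let $R>1$ be a large number, specified below.

Choose $\tau$, $u\in[-\delta,\delta]^\ell$, $j\in\{1,\dots,4Td^2\}$ and $\varepsilon\in\{-1,1\}$ independently and uniformly. Let $\mu$ be the law of $x=(x',x'',0,\dots,0)$, where

$$x'=Y(y)+u,\qquad x''_i=\varepsilon R^{-ij}z_i(\tau)\quad(1\le i\le r+v).\tag{14}$$

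This uses $\ell+r+v\le d$ coordinates. A bar over a function of $x$ will denote its average over $\varepsilon$.

For sufficiently large $Q$, the average of $\operatorname{sgn}(w\cdot x'+b+Q\sum_{i\in J}x''_i)$ equals the gate (12), for each gate of $F$ and all $u,j$. The sign of an affine function has variation at most 2. There is therefore a function $f$ with

$$V_f\le1,\qquad\bar f=\frac{F}{6(2L+1)vn}.\tag{15}$$

*An arbitrary network.* Consider one node of $g$, with affine function $w\cdot x'+b+\sum a_ix''_i$ on the support of $\mu$. Put $a_0=|w|_\infty+|b|$. There is $\kappa\in(0,1/2)$, depending only on $n,T,\ell,\delta$, such that with probability at least $1-1/(4T)$ over $u$,

$$\kappa a_0\le|w\cdot(Y(y)+u)+b|\le d\,a_0\qquad\text{for all }y.\tag{16}$$

The upper inequality always holds. The lower one is trivial if $a_0=0$, so normalize $a_0=1$. If $|w|_\infty\le1/(8\ell)$, the middle expression is at least $1/2$. Otherwise $w\cdot u$ has density at most $4\ell/\delta$, and a union bound over $y$ gives the claim. Now fix $R$ with $\sqrt R>2d/\kappa$. This choice does not depend on $g$.

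Call $j$ good for the node if any two nonzero numbers among $|a_i|R^{-ij}$, $0\le i\le r+v$, differ by a factor of at least $\sqrt R$. The ratio of two such numbers is a geometric sequence in $j$ that changes by a factor of at least $R$ at each step. Each pair therefore excludes at most one $j$, and there are at most $d^2$ pairs. With probability at least $1/2$, then, $u$ satisfies (16) and $j$ is good for all $T$ nodes. Fix such $u$ and $j$.

For a given node let $J=\{i\ge1:|a_i|R^{-ij}>a_0\}$. If $Z_J(\tau)=0$, the largest of the terms $a_ix''_i$ exceeds in magnitude the sum of all the others and $w\cdot x'+b$. Its sign changes with $\varepsilon$, so the node has average $1/2$.

If $Z_J(\tau)=1$ and $a_0>0$, then $|\sum a_ix''_i|\le da_0/\sqrt R<\kappa a_0$. By (16), the node is then determined by the sign of $w\cdot Y(y)+(w\cdot u+b)$. If $Z_J(\tau)=1$ and $a_0=0$, the affine function vanishes, and the node has the fixed value 0 or 1 according as its half-space is open or closed. In all cases the averaged node equals $1/2$ plus one half of a gate.

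Thus $\bar g$ lies in an admissible subspace with probability at least $1/2$ over $(u,j)$. Jensen's inequality, (13) and (15) give

$$\|f-g\|_p\ge\|\bar f-\bar g\|_p\ge\frac{2^{-1/p}\,\alpha}{24(2L+1)\sqrt n}\ge\frac{c}{(2L+1)\sqrt\beta}\sqrt{\frac vT}.$$

Since $v\ge\min(p,d,T)/4$, this and (11) prove Theorem 3.

The measure in (14) is designed to be difficult. Our last result shows that for normal inputs the $L_2$ error is smaller than (4), by a factor that tends to infinity as soon as $T$ grows faster than every power of $d$.

**Theorem 4 (Exact order for normal inputs).** Let $\mu$ be standard normal measure on $B=R^d$, and let $\mathcal S$ be the class of half-spaces. For $d\ge2$ and $2\le T\le2^d$, let $K$ be the least integer with $\binom{d+K}K\ge T$. Then, with $g$ ranging over $T$ term networks,

$$c\,T^{-1/2}K^{-1/4}\le\sup_{V_f\le1}\ \inf_g\|f-g\|_2\le C\,T^{-1/2}K^{-1/4}.\tag{17}$$

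The lower bound remains true when $g$ is any sum of $T$ square integrable ridge functions $\phi_j(w_j\cdot x)$.

Here $\log T/\log(d+1)\le K\le d$. If $K\le3$, the upper bound follows from Theorem 1. Otherwise let $k=K-3$. The polynomials of degree at most $k$ form a space of dimension $n<T/4$, since this dimension at least doubles with each degree up to $d$.

Every half-space indicator has squared distance at most $C/\sqrt k$ from this space, by the standard noise argument. Two standard normal variables with correlation $e^{-1/k}$ fall on opposite sides of any threshold with probability at most $C/\sqrt k$. This probability equals $2\sum_j(1-e^{-j/k})\hat h_j^2$, where the $\hat h_j$ are the orthonormal Hermite coefficients of the step.

It suffices to treat finite sums $f=\sum c_jh_j$ of indicators with $\sum|c_j|\le1$. Guruswami and Sinop [15] show that any finite family of vectors contains at most $2n$ whose span leaves a total squared residual at most twice that of the best $n$-dimensional subspace. Apply this to the vectors $|c_j|^{1/2}h_j$, and let $P$ project onto the orthogonal complement of the selected span. Then $\sum|c_j|\,\|Ph_j\|_2^2\le C/\sqrt k$.

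Sampling $\lceil T/2\rceil$ terms with probabilities proportional to $|c_j|$ gives a sum $g_0$ with $\|P(f-g_0)\|_2^2\le C/(T\sqrt k)$. Adding $(I-P)(f-g_0)$ to $g_0$ takes at most $2n<T/2$ further terms. This proves the upper bound.

For the lower bound we use the ranks of Hermite components, a device that also appears in [16, Lemma 22]. Put $u=d/K\ge1$ and $l_0=AK$, where $A$ is the least integer with $\sum_{j\le A}1/(4j)\ge9$. For independent uniform unit vectors $w,w'$,

$$E(w\cdot w')^{2l_0}=\prod_{i=1}^{l_0}\frac{2i-1}{d+2i-2}\le\prod_{j=1}^A\Big(1+\frac u{4j}\Big)^{-K}\le(1+u)^{-9K}\le\frac1{64T}.$$

The last step uses $T\le(e(1+u))^K\le(1+u)^{3K}$. Hence there are $N=2T$ unit vectors with $\sum_{a\ne b}(w_a\cdot w_b)^{2l}\le N/32$ for $l=l_0$, and so for every $l\ge l_0$.

Let $M_l$ be the matrix with columns $w_a^{\otimes l}$. For $l\ge l_0$, at most $N/8$ eigenvalues of $M_l^{\top}M_l$ are below $1/2$. It follows that $M_lM_{l+1}^{\top}$ has at least $3N/4$ singular values of size at least $1/2$. Its squared Frobenius distance from every matrix of rank at most $T$ is therefore at least $N/16$.

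Take $f=(2N)^{-1}\sum_a\operatorname{sgn}(w_a\cdot x)$. Identify the orthonormal Hermite polynomial of degree $2l+1$ in $w\cdot x$, for a unit vector $w$, with the matrix $w^{\otimes l}(w^{\otimes(l+1)})^{\top}$. This preserves inner products, which equal $(w\cdot w')^{2l+1}$ on both sides. The component of $g$ of degree $2l+1$ becomes a matrix of rank at most $T$. That of $f$ becomes $s_lM_lM_{l+1}^{\top}/(2N)$, where the Hermite coefficient $s_l$ of the sign function satisfies

$$s_l^2=\frac2\pi\binom{2l}l\frac{4^{-l}}{2l+1}\ge c\,l^{-3/2}.$$

Summing over the degrees gives

$$\|f-g\|_2^2\ge\frac1{64N}\sum_{l\ge l_0}s_l^2\ge\frac c{T\sqrt K},$$

and Theorem 4 is proved.

Under the hypotheses of Barron's theorem, Theorems 1 and 2 identify (1) as the worst error, up to absolute constants, for every norm, dimension and number of terms. For half-spaces the same order is exact when $\log T\le(\log d/\log\log d)^2$. Beyond that range, up to $T=e^{d/5}$, the bounds for half-spaces differ by a factor of order at most $\log T$. For still larger $T$, their sharp dependence on $d$ under arbitrary input distributions is not determined here.
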